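# Over-training with Mixup Makes Two-Layer Networks Unlearn Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang, Guo and Mao observed that long Mixup training gives a U-shaped test error, and explained it by an upper bound for a model with frozen features. We prove that the damage is real, and can be total, for ReLU networks with both layers trained. We work with Gaussian inputs in dimension $d$, an input normalization layer, the square loss, and polynomially many samples $n$.

Our main tool is a reverse generalization bound. For any target function, it shows that a small Mixup loss and a moderate weight norm force the test risk above that of a simple benchmark. We also show that all $n^2$ mixed pairs can be memorized with norm $\tilde O(\sqrt{n/d})$. Consequently, for a fixed mixing weight, the minimum-norm Mixup interpolant predicts no better than a linear model whose coefficients depend on $\mathrm{polylog}(d)$ directions.

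For a noiseless ReLU teacher and Beta(1,1) mixing, the risk falls from $1$ to below $0.2$ and returns to at least $1-o(1)$ as weight decay is lowered, while the risk of ERM tends to zero. We also prove a U-shaped curve in training time for noisy gradient descent.

## 1 Introduction

Mixup (Zhang et al., 2018) replaces the training examples by convex combinations of pairs of them. Liu et al. (2023) found that it behaves unlike empirical risk minimization (ERM) when training is prolonged. The training loss keeps falling, but the test error turns upward, and it does so earlier on smaller datasets. They attributed this to noise in the synthetic labels, derived a U-shaped upper bound on the risk of a random feature model, and suggested that the Mixup objective has a wrong solution.

An upper bound cannot show that the risk rises, and a frozen first layer cannot show what happens to learned features. Label noise alone does not settle the matter either, since fitting noise is often harmless in high dimension. We therefore ask how wrong the solution is when the network learns its own features.

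For two-layer networks, we find that it can lose everything the network had learned. The reason is a gap between two weight norms. Consider a teacher that depends on $r$ directions.

- Fitting the Mixup labels **and** generalizing requires norm about $\sqrt{nr/d}$ (Theorem 4.1 and Proposition 6.2).
- Fitting the Mixup labels alone requires norm at most about $\sqrt{n/d}$ (Theorem 4.2).

A learner that prefers small weights takes the second option, and so discards the teacher. ERM faces no such conflict, because the teacher itself fits its labels with norm $O(\sqrt r)$.

The lower bound behind this comparison needs no teacher model. It holds for every regression function and every width, and it does not depend on the training algorithm.

## 2 Related Work

**Theory of Mixup.** Mixup has been analyzed as a regularizer (Zhang et al., 2021; Carratino et al., 2022). It is known to help in learning rare or diverse features (Zou et al., 2023; Chidambaram et al., 2023) and linear decision boundaries (Oh & Yun, 2023). Zou et al. locate its benefit in the early phase of training. Known failure modes include collisions between synthetic and real points (Guo et al., 2019; Chidambaram et al., 2022) and a preference for low-variance features (Chidambaram & Ge, 2024). Our failure occurs even when all synthetic and real points are well separated. Morisset et al. (2026) give exact risks for random feature regression under augmentations of single examples. We know of no earlier proof that over-training with Mixup destroys generalization in networks with both layers trained.

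**Memorization and Late Loss of Generalization.** Bubeck et al. (2020) approximately memorize $n$ points with near-optimal total weight, which is $\tilde O(\sqrt{n/d})$ in our scaling. We adapt their Hermite construction to fit $n^2$ dependent points at the same cost. Urfin et al. (2026) show, by experiments and a random feature analysis, that reusing each sample with many noise draws makes overfitting harmful in diffusion models. Late loss of generalization or of features appears in other settings in Prakash & Martin (2026) and Imai et al. (2026). Lyu et al. (2024) use large initialization and small weight decay to separate a kernel phase from a minimum-norm phase. We use the same device in Section 5.2, although here the late phase is the harmful one.

Our lower bound is in the spirit of linearity testing (Blum et al., 1993). It uses an energy increment argument as in weak regularity lemmas (Frieze & Kannan, 1999).

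## 3 Preliminaries

Let $(x_i,y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)$, where $X\sim\mathcal N(0,I_d)$ and $\mathbb E e^{|Y|/C_0}\le2$. The law of $Y$ given $X$ is otherwise arbitrary and may depend on $d$. Put $g(X)=\mathbb E[Y|X]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. The excess test risk is
$$R(f)=\|f-g\|^2 .$$

We let $d\to\infty$ with $d^{1+\varepsilon}\le n\le d^{1/\varepsilon}$ for a fixed $\varepsilon>0$. The mixing weight $\lambda$ has a fixed law $\rho$ on $[0,1]$. By *Mixup* we mean $\rho((0,1))>0$. This includes Beta laws, a fixed weight, and RegMixup (Pinto et al., 2022), which adds an atom at $1$. *ERM* is the case $\rho=\delta_1$.

Constants $c,C$ depend only on the fixed parameters and may change from line to line. "W.h.p." means with probability tending to one, and $o(1)$ terms do not depend on the network.

**Networks.** Let $\bar x=\sqrt d\,x/|x|$ and $\sigma_w(x)=\langle w,(\bar x,1)\rangle_+$ for $w\in\mathbb R^{d+1}$. A *network* is a function
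$$f=\int_{\mathbb S^d}\sigma_w\,\mu(dw),$$
where $\mu$ is a finite signed measure. Its *norm* $V(f)$ is the least total variation of such a $\mu$. A finite network $f_\theta=\sum_{m\le N}a_m\sigma_{w_m}$ has $V(f_\theta)\le|\theta|^2/2$, and $V$ is the penalty that weight decay induces at unrestricted width (Neyshabur et al., 2015; Bach, 2017).

After normalization, a synthetic input has exactly the law of a test input. Our negative results are therefore not caused by the fact that mixing shrinks norms.

**Objective.** Put $z_{ij}=\lambda x_i+(1-\lambda)x_j$ and $\tilde y_{ij}=\lambda y_i+(1-\lambda)y_j$. The Mixup loss and the objective with weight decay $\gamma$ are
$$\hat L(f)=\frac1{n^2}\sum_{i,j}\mathbb E_\lambda\big(f(z_{ij})-\tilde y_{ij}\big)^2,\qquad J_\gamma(f)=\hat L(f)+\gamma V(f).$$
For $\gamma>0$, minimizers exist by weak compactness.

**Definition 3.1.** For $\gamma>0$, a network is a *near-minimizer* if $J_\gamma(f)\le2\inf J_\gamma$. For $\gamma=0$, it is a near-minimizer if $\hat L(f)=0$ and $V(f)$ is at most twice the least norm of a network with zero loss.

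**Definition 3.2.** For a subspace $U\subseteq\mathbb R^d$, let $\mathcal A_U$ be the space of square-integrable functions
$$x\mapsto h_0(P_Ux)+\langle h_1(P_Ux),P_{U^\perp}x\rangle ,$$
with $h_0,h_1$ arbitrary. The *best $k$-feature risk* is
$$R_k^*=\inf_{\dim U\le k}\ \inf_{h\in\mathcal A_U}R(h).$$

Thus $R_0^*$ is the risk of the best affine predictor, and $R_k^*$ lets the affine coefficients depend on $k$ linear features.

## 4 Theoretical Explanation

All proofs are in Appendix A.

### 4.1 Fitting the Mixup Labels Conflicts With Generalization

**Theorem 4.1 (Reverse Generalization Bound).** *Consider Mixup, and let $1\le k\le\min(d,n/d)$. W.h.p., every network $f$ satisfies*
$$R(f)\ \ge\ R_k^*-C\sqrt{\hat L(f)}-C\,V(f)\,(\log d)^4\sqrt{\frac d{nk}}-o(1).$$

**Remark 4.1.** The right side increases as the training loss decreases. Ordinary uniform convergence stops being informative at $V\approx\sqrt{n/d}$, where memorization becomes possible. The factor $k^{-1/2}$ keeps this bound informative beyond that point.

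**Remark 4.2.** The label $\tilde y_{ij}$ is a sum of one term for each parent. It is therefore uncorrelated with any function $\psi(x_i,x_j)$ that is centered in each argument. We construct such a $\psi$ whose correlation with $f(z_{ij})$ measures how much $f$ has learned outside $\mathcal A_U$. We choose $U$ so that, for every neuron, the leading sampling fluctuation of this correlation is smaller than usual by a factor of about $\sqrt k$.

### 4.2 Memorizing All Pairs Is Cheap

**Theorem 4.2.**

*(a) If $\rho$ has finite support, then w.h.p. some network has $\hat L(f)=0$ and $V(f)\le(\log d)^C\sqrt{n/d}$.*

*(b) For any $\rho$ and any fixed $\eta>0$, w.h.p. some network has $\hat L(f)\le\eta$ and $V(f)\le(\log d)^{C(\eta)}\sqrt{n/d}$.*

**Remark 4.3.** The network detects the parents of its input and adds up their weighted labels. It needs only one detector for each real example.

### 4.3 The Two Sides of the Turning Point

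Together, these theorems describe what happens below the scale $\gamma=\sqrt{d/n}$.

**Theorem 4.3 (Over-Training).** *Consider Mixup. In each case below, w.h.p. every near-minimizer has $\hat L(f)=o(1)$ and*
$$R(f)\ge R_k^*-o(1).$$

*(a) $\rho$ has finite support, $0\le\gamma\le(\log d)^{-C}\sqrt{d/n}$, and $k=\lceil(\log d)^C\rceil$, for a suitable constant $C$.*

*(b) $\rho$ is arbitrary, $\gamma=d^{-\beta}\sqrt{d/n}$ for a fixed $\beta>0$, and $k=\lceil d^{2\beta}(\log d)^8\rceil\le\min(d,n/d)$.*

**Remark 4.4.** Part (a) includes the minimum-norm interpolant. Increasing $n$ from $d^{1.1}$ to $d^{100}$ changes only the power of the logarithm in the number of features.

Above this scale, Mixup learns its population target
$$g_\rho(z)=\mathbb E[\tilde y_{12}\mid \bar z_{12}=\bar z].$$
On clean labels, ERM succeeds on both sides of it.

**Theorem 4.4 (Before Over-Training).** *Let $g$ be a network and $V_*=\max(1,V(g))$. Suppose that $V_*^2\sqrt{d\log d/n}\to0$ and $\gamma V_*\to0$.*

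*(a) If $\gamma\gg\sqrt{d/n}$, then w.h.p. every minimizer of $J_\gamma$ has $\|f-g_\rho\|=o(1)$.*

*(b) For ERM with $Y=g(X)$ and any such $\gamma\ge0$, w.h.p. every near-minimizer has $R(f)=o(1)$.*

## 5 The U-Shaped Curve

### 5.1 A Teacher-Student Setup

Fix $\delta>0$, and let $r$ be even with $d^\delta\le r\le\min(d,(n/d)^{1/3})$. The labels are produced without noise by a teacher with $2r$ ReLU units:
$$Y=g(X)=\frac1{\kappa\sqrt r}\sum_{m=1}^r(-1)^m|\bar X_m|,\qquad\kappa^2=1-\frac2\pi. \tag{1}$$
The zero network has risk exactly $1$.

Call $\gamma$ *small* if it satisfies the condition of Theorem 4.3(a), with $\rho$ finitely supported, or if $\gamma=d^{-\beta}\sqrt{d/n}$ for a fixed $\beta\in(0,\delta/2)$.

**Theorem 5.1.** *For the teacher (1), each of the following holds w.h.p.*

*(a) If $\sqrt{d/n}\ll\gamma\ll r^{-1/2}$, every Mixup minimizer has $R\le0.35$. For $\rho=\mathrm{Beta}(1,1)$ it has $R\le0.2$.*

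*(b) If $\gamma$ is small, every Mixup near-minimizer has $R\ge1-o(1)$.*

*(c) In both ranges of $\gamma$, every ERM near-minimizer has $R=o(1)$.*

**Remark 5.1.** One may take $n=d^{1.1}$. At this sample size, rotation-invariant kernel ridge regression learns only the affine part of a target (Ghorbani et al., 2021), and that part is zero here. What is gained in (a) and lost in (b) is thus due to feature learning.

### 5.2 Over-Training With Noisy Gradient Descent

We now fix the weight decay and let the training time vary. Both layers of a network of width $N$ follow
$$d\theta_t=-\nabla\Big(\hat L(f_{\theta_t})+\frac\gamma2|\theta_t|^2\Big)dt+\sqrt{2\tau}\,dB_t, \tag{2}$$
where the ReLU is given derivative $0$ at $0$. Initially $a_m=0$ and $w_m=(\Lambda u_m,0)$, with the $u_m$ independent and uniform on $\mathbb S^{d-1}$.

**Theorem 5.2 (Dynamics of the Test Risk).** *Take the teacher (1), $n\ge d^6$, and a small $\gamma>0$. For each $d$, take $N$ sufficiently large, and then $\Lambda$ and $1/\tau$ sufficiently large. Put $R_t=R(f_{\theta_t})$ and $t_1=d^2\log d/(N\Lambda^2)$. Under Mixup,*
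$$R_0=1,\qquad \mathbb P(R_{t_1}\le0.6)\to1,\qquad \liminf_{t\to\infty}\mathbb P\big(R_t\ge1-o(1)\big)\to1 .$$
*Under ERM with the same hyperparameters, $\liminf_{t\to\infty}\mathbb P(R_t\le o(1))\to1$.*

**Remark 5.2.** The probabilities are over the data, the initialization and the noise. The first descent here takes place in the kernel regime, which is why more samples are needed than in Theorem 5.1. We do not bound the time at which the risk comes back up.

## 6 Further Investigation

**Data Size.** Theorem 5.1 places the turning point at $\gamma\approx\sqrt{d/n}$. This is accurate up to logarithms for finitely supported $\rho$, and up to $d^{o(1)}$ in general. A smaller dataset therefore reaches the harmful regime at stronger regularization and at a smaller weight norm. This agrees with the earlier turning points that Liu et al. (2023) report on subsampled data.

**Few Epochs of Pairs Suffice.** In practice an epoch draws $n$ pairs, so training visits only a small part of the synthetic set. Polylogarithmically many epochs of pairs already produce the effect.

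**Proposition 6.1.** *Replace $\hat L$ by the mean loss on $nT$ independent triples $(i,j,\lambda)$, with $i,j$ uniform and $\lambda\sim\rho$. Theorems 4.1 and 4.3(a) remain true whenever $T\ge k$.*

**The Reverse Bound Is Tight.** Networks that fit the Mixup labels and also generalize do exist. Up to logarithms, the norm they need is the one given by Theorem 4.1.

**Proposition 6.2.** *Take the teacher (1) and Mixup with finitely supported $\rho$. W.h.p. some network has*
$$\hat L=o(1),\qquad R\le\tfrac18,\qquad V\le(\log d)^C\sqrt{nr/d},$$
*and every network with $\hat L=o(1)$ and $R\le\frac12$ has $V\ge c(\log d)^{-4}\sqrt{nr/d}$.*

## 7 Concluding Remarks

Our results refine the label noise explanation of over-training. A nonlinear feature evaluated at a mixed point creates an interaction between the two parents, and the Mixup label contains no such interaction. To fit the labels, a network must either cancel this interaction around every training point or drop the feature. When there are many features, dropping them is cheaper.

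Several cases remain open. We treat the square loss, Gaussian inputs, normalized networks and depth two, and we make no claim about cross-entropy training or deeper models. For continuous mixing laws, our lower bound covers a polynomial range of weight decay but not the limit $\gamma\to0$ at fixed $d$.

## Appendix A: Omitted Tools and Proofs

Besides the Gaussian Poincaré inequality, we use the following standard facts (Ledoux & Talagrand, 1991; O'Donnell, 2014; Vershynin, 2018). Throughout, $n'=\lfloor n/2\rfloor$ and $L\ge2$.

**(F1) Bernstein.** Consider $L$ functions bounded by $b$, each with variance at most $s^2$. On $n'$ i.i.d. samples, the expected largest deviation of their empirical means is at most $C(s\sqrt{\log L/n'}+b\log L/n')$. For uniformly subexponential functions, this holds with $s=b=C$.

**(F2) Hypercontractivity.** Let $P_1,\dots,P_L$ be polynomials of degree $j$ in independent Gaussian or Rademacher variables. Then $\|\max_l|P_l|\|\le(C\log L)^{j/2}\max_l\|P_l\|$.

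**(F3) The sphere.** Centered Lipschitz functions of $\bar X$ are subgaussian, uniformly in $d$. The second moment matrix of $n'\ge d$ independent copies of $\bar X$ has operator norm at most $C$, both in expectation and w.h.p.

**(F4) Symmetrization and contraction.** For $m$ i.i.d. copies of any pair $(\xi,Z)$,
$$\mathbb E\sup_{w\in\mathbb S^d}\Big|\frac1m\sum_l\xi_l\sigma_w(Z_l)-\mathbb E\xi\sigma_w(Z)\Big|\le C\|\xi\|\sqrt{d/m}.$$

We also fix an $n^{-2}$-net of $\mathbb S^d$ of log-cardinality at most $Cd\log d$. The map $w\mapsto\sigma_w(x)$ is $\sqrt{d+1}$-Lipschitz, so passing to this net causes a negligible error in every use below.

### A.1 Proof of Theorem 4.1

Choose a compact interval $I\subset(0,1)$ with $\rho(I)>0$, and let $\rho_I$ be $\rho$ conditioned on $I$. For $\lambda\in I$, put
$$A=\frac{\lambda^2}{\lambda^2+(1-\lambda)^2},\qquad B=1-A,\qquad G=\sqrt A\,X+\sqrt B\,X',$$
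where $X'$ is an independent copy of $X$. Then $G$ is standard Gaussian, and $f(G)=f(\lambda X+(1-\lambda)X')$ for every network. Fix $\chi<1$ such that $A,B\le\chi$ on $I$.

Let $\tilde g$ be $g$ clipped to $[-\log d,\log d]$. The tail assumption gives $\|\tilde g\|\le C$ and $\|g-\tilde g\|=o(1)$.

For a subspace $U$, decompose $h=\sum_jh_j$ by Hermite degree in the variables of $U^\perp$. The components with $j\le1$ span $\mathcal A_U$. Let $T^U_th=\sum_jt^jh_j$. For $t\in[0,1]$, this is the Ornstein–Uhlenbeck averaging operator in those variables, so it contracts $L^\infty$.

If $U'\supset U$ has one more dimension, let $h_{j,l}$ be the part of $h_j$ of degree $l$ in the new direction. Then
$$\langle h,(T_t^{U'}-T_t^U)h\rangle=\sum_{j,l}(t^{j-l}-t^j)\|h_{j,l}\|^2. \tag{3}$$

**Step 1: choosing the subspace.** The energy $\Phi(U)=\langle\tilde g,T^U_\chi\tilde g\rangle$ lies in $[0,\|\tilde g\|^2]$. Start from $U=\{0\}$, and add a direction whenever this raises $\Phi$ by more than $\|\tilde g\|^2/k$. The process stops at some $U$ with $\dim U\le k$ and
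$$\Phi(U+\mathbb Rv)-\Phi(U)\le C/k\qquad\text{for all }v\in\mathbb R^d. \tag{4}$$
This $U$ depends on neither the sample nor $\lambda$. From now on $T_t=T_t^U$.

**Step 2: the test function.** On functions of $(X,X')$, let $E_1$ integrate out $P_{U^\perp}X'$, and let $E_2$ integrate out $P_{U^\perp}X$. These are commuting orthogonal projections. With $M=\lfloor\log_2\log d\rfloor$, define
$$h=\sum_{l<M}(T_A+T_B)^l\tilde g,\qquad \psi_\lambda=(1-E_1)(1-E_2)\,h(G).$$
Then
$$\mathbb E[\psi_\lambda|X]=\mathbb E[\psi_\lambda|X']=0,\qquad\|\psi_\lambda\|_\infty\le4(\log d)^2. \tag{5}$$

Resampling $P_{U^\perp}X'$ gives a copy of $G$ with the same $U$-part, and its $U^\perp$-part has correlation $A$ with the original. Hence $\mathbb E[E_1h(G)|G]=T_Ah(G)$. In the same way, $E_2$ gives $T_B$ and $E_1E_2$ gives $T_0$. Summing the geometric series in each degree, we obtain $\mathbb E[\psi_\lambda|G]=\varphi_\lambda(G)$, where
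$$\varphi_\lambda=(1-T_A-T_B+T_0)h=\sum_{j\ge2}\big(1-(A^j+B^j)^M\big)\tilde g_j .$$

For $j\ge2$ we have $A^j+B^j\le\max(A,B)\le\chi$. Put $\varphi=\int\varphi_\lambda\,d\rho_I$ and $g_{\ge2}=\sum_{j\ge2}g_j$. It follows that
$$\varphi\perp\mathcal A_U,\qquad\|\varphi-g_{\ge2}\|=o(1),\qquad\|g_{\ge2}\|^2\ge R_k^*. \tag{6}$$

The function $(h_0+h_1)(G)$ is the sum of a term free of $P_{U^\perp}X'$ and a term free of $P_{U^\perp}X$. It is therefore annihilated by $(1-E_1)(1-E_2)$. So in the definition of $\psi_\lambda$ we may replace $h$ by
$$h_{\ge2}=\sum_{j\ge2}c_j\tilde g_j,\qquad 1\le c_j\le(1-\chi)^{-1}.$$
In particular, $\|\psi_\lambda\|\le C$.

**Step 3: every neuron has small first-order projections.** Fix $w=(v,b)\in\mathbb S^d$, and put $H_w=\sigma_w(G)\psi_\lambda$. We claim that
$$\big\|\mathbb E[H_w|X]\big\|\le\frac{C(\log d)^2}{\sqrt k},\qquad\big\|\mathbb E[H_w|X]\big\|_\infty\le C(\log d)^2. \tag{7}$$
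By symmetry, the same bounds then hold with $X'$ in place of $X$.

Let $U'=U+\mathbb Rv$, and let $E_1'$ integrate out $P_{U'^\perp}X'$. Then
$$E_1'\psi_\lambda=(1-E_2)(E_1'-E_1)h_{\ge2}(G),$$
which vanishes if $U'=U$. Otherwise,
$$\|E_1'\psi_\lambda\|^2\le\|E_1'h_{\ge2}(G)\|^2-\|E_1h_{\ge2}(G)\|^2=\langle h_{\ge2},(T_A^{U'}-T_A^U)h_{\ge2}\rangle .$$
For $l\ge1$ we have
$$A^{j-l}-A^j\le\chi^{j-l}\le\frac{\chi^{j-l}-\chi^j}{1-\chi}.$$
So (3) and (4) give $\|E_1'\psi_\lambda\|^2\le C/k$.

The unnormalized neuron $\sigma^\circ=(\langle v,G\rangle+b)_+$ depends only on $X$ and $P_{U'}X'$, and $\mathrm{Var}(\sigma^\circ|X)\le1$. By (5),
$$\mathbb E[\sigma^\circ\psi_\lambda|X]=\mathrm{Cov}(\sigma^\circ,E_1'\psi_\lambda\,|\,X).$$
By conditional Cauchy–Schwarz, this has $L^2$ norm at most $C/\sqrt k$. Since $\bar G$ and $|G|$ are independent, we also have
$$\|\sigma_w(G)-\sigma^\circ\|\le\big\|1-|G|/\sqrt d\big\|\le\sqrt{2/d}.$$
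Together with (5) and $k\le d$, this proves the first bound in (7).

For the second bound, note that $|\nabla\sigma_w(x)|\le\sqrt d/|x|$. The Poincaré inequality in $X'$ gives
$$\mathrm{Var}(\sigma_w(G)|X)\le B\,\mathbb E\big[d/|G|^2\,\big|\,X\big]\le\frac d{d-2}.$$
The last step holds because, given $X$, the variable $|G|^2/B$ stochastically dominates a chi-squared variable with $d$ degrees of freedom. Now apply (5) and conditional Cauchy–Schwarz.

**Step 4: uniform concentration.** Define
$$S_\lambda(f)=\frac1{n(n-1)}\sum_{i\ne j}f(z_{ij})\psi_\lambda(x_i,x_j).$$
For a fixed $f$, its mean is $\langle f,\varphi_\lambda\rangle$.

This statistic is the average, over ordered pairs of disjoint index sets of size $n'$, of the corresponding two-sample means. By Jensen's inequality, it suffices to treat one such pair of sets. Let $P_1,P_2$ be their empirical measures, and let $P$ be the Gaussian law. The deviation for the neuron $\sigma_w$ is
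$$(P_1-P)\,\mathbb E[H_w|X]+(P_2-P)\,\mathbb E[H_w|X']+\big((P_1-P)\otimes(P_2-P)\big)H_w .$$

By (7) and (F1), the expected maximum of the first two terms over the net is at most
$$C(\log d)^2\Big(\sqrt{\frac{d\log d}{nk}}+\frac{d\log d}n\Big).$$

For the third term, symmetrize in each of the two samples. Its expected maximum is at most
$$4\,\mathbb E\max_w\Big|n'^{-2}\sum_{i,j}\epsilon_i\epsilon_j'H_w(x_i,x_j)\Big|.$$
Given the data, each sum is a Rademacher polynomial of degree two. By (F2) and (5), the last display is at most
$$\frac{Cd(\log d)^3}{n}\ \mathbb E\sup_w\Big(n'^{-2}\sum_{i,j}\sigma_w(z_{ij})^2\Big)^{1/2}.$$
The pairs split into $n'$ perfect matchings, and within each matching the $\bar z_{ij}$ are independent copies of $\bar X$. So (F3) bounds the last expectation by $C$.

Since $k\le n/d$, the three terms together contribute at most $C(\log d)^3\sqrt{d/(nk)}$. Put $S=\int S_\lambda\,d\rho_I$. Integrate the bound over $\lambda$, apply Markov's inequality, and then integrate over the neurons of $f$. This shows that w.h.p.
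$$|S(f)-\langle f,\varphi\rangle|\le V(f)(\log d)^4\sqrt{d/(nk)}\qquad\text{for all networks }f. \tag{8}$$

**Step 5: conclusion.** Consider the averages of $\tilde y_{ij}\psi_\lambda(x_i,x_j)$ and of $\psi_\lambda(x_i,x_j)^2$ over $i\ne j$ and $\lambda\sim\rho_I$. The first has mean zero by (5), and the second has mean at most $C$. Both are U-statistics with variance at most $C(\log d)^8/n$. So w.h.p. the first is $o(1)$ and the second is at most $C$.

Writing $f=(f-\tilde y)+\tilde y$ and using Cauchy–Schwarz, we get
$$|S(f)|\le C\sqrt{\hat L(f)}+o(1). \tag{9}$$
Finally, by (6),
$$R(f)\ge2\langle g-f,\varphi\rangle-\|\varphi\|^2=\|g_{\ge2}\|^2-\|g_{\ge2}-\varphi\|^2-2\langle f,\varphi\rangle\ge R_k^*-o(1)-2\langle f,\varphi\rangle .$$
Inserting (8) and (9) completes the proof. ∎

### A.2 Proof of Theorem 4.2

Write a synthetic input as $z=\sum_lp_lx_l$, where $p$ is a probability vector with at most two nonzero entries. This includes the real inputs. Put $\omega=p/|p|$. For any $x$, put $t_l(x)=\langle\bar x_l,\bar x\rangle/d$.

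By Gaussian concentration, the tail assumption and (F3), w.h.p. the following statements hold, with $\Delta=C\sqrt{\log d/d}$.

- All labels and all coordinates of the $x_l$ are at most $C\log d$ in absolute value, and $\sum_ly_l^2\le Cn$.
- The matrix $\sum_l\bar x_l\bar x_l^\top$ has operator norm at most $Cn$.
- Any two synthetic inputs satisfy
$$\Big|\frac{|z|}{\sqrt d\,|p|}-1\Big|\le\Delta,\qquad\Big|\frac{\langle\bar z,\bar z'\rangle}d-\langle\omega,\omega'\rangle\Big|\le\Delta. \tag{10}$$

In particular, $|t_l(z)-\omega_l|\le\Delta$. We work on this event. Fix an integer $K$ such that $n^3\Delta^{K-1}\le1/d$ for all large $d$.

**Lemma A.1.** *Let $Q$ be a fixed polynomial divisible by $t^K$, let $|c_l|\le C\log d$, and let $\ell(x)$ be either $1$ or a coordinate of $\bar x$. There is a network $F$ that equals $\ell(z)\sum_lc_lQ(t_l(z))$ at every synthetic input and satisfies*
$$V(F)\le(\log d)^{C(Q)}\sqrt{n/d},\qquad\|F\|\le1/d.$$

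*Proof.* Define the norm $[e]=\max(|e|,\max_i|\langle e,\bar x_i\rangle|)$ on $\mathbb R^d$. By (10), $|\langle e,\bar z\rangle|\le2[e]$ at every synthetic input.

*Polynomials of three linear forms.* Let $P$ be a fixed polynomial in three variables, and let $[e_1],[e_2],[e_3]\le D$ with $D\ge1$. We claim that some network has the following three properties.

- It has norm at most $(D\log d)^C$.
- It equals $P(\langle e_1,\bar x\rangle,\langle e_2,\bar x\rangle,\langle e_3,\bar x\rangle)$ at all synthetic inputs.
- It is within $(dD)^Ce^{-c(\log d)^2}$ of that function in $L^2$.

Powers of linear forms span all polynomials. So it suffices to treat a univariate polynomial $P_0(t)$, with $t=\langle e,\bar x\rangle$ and $[e]\le CD$. For $|t|\le b_0:=CD\log d$, Taylor's formula reads
$$P_0(t)=P_0(0)+P_0'(0)\big(t_+-(-t)_+\big)+\int_0^{b_0}\big[P_0''(b)(t-b)_++P_0''(-b)(-t-b)_+\big]db .$$
The right side is a network of the required norm, and all synthetic inputs have $|t|\le b_0$. A test input has $|t|>b_0$ with probability at most $2e^{-c(\log d)^2}$, and both sides are always bounded by $(dD)^C$. This proves the claim.

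*An average of such polynomials.* By linearity, it is enough to treat $Q(t)=t^{j+1}$ with $j\ge K-1$ and to obtain $\|F\|=o(1/d)$. Let $u\sim\mathcal N(0,I_d/d)$, and let $\mathsf h_j$ be the normalized Hermite polynomial. Following the idea of Bubeck et al. (2020), set
$$v(u)=\frac1d\sum_lc_l\,\mathsf h_j(\langle u,\bar x_l\rangle)\,\bar x_l .$$
Since $\mathbb E_u\mathsf h_j(\langle u,\bar x_l\rangle)\mathsf h_j(\langle u,\bar x\rangle)=t_l(x)^j$, we have
$$\ell(x)\sum_lc_lt_l(x)^{j+1}=\mathbb E_u\big[\ell(x)\,\langle v(u),\bar x\rangle\,\mathsf h_j(\langle u,\bar x\rangle)\big]. \tag{11}$$

By Gershgorin's theorem, the matrices $(t_l(x_i)^j)_{l,i}$ and $(t_l(x_i)^{j+1})_{l,i}$ have norm at most $2$. Therefore
$$\mathbb E_u|v|^2\le\frac2d\sum_lc_l^2,\qquad\mathbb E_u\langle v,\bar x_i\rangle^2\le2\sum_lc_l^2\,t_l(x_i)^2 .$$
Both are at most $C(\log d)^2n/d$, the second by the operator norm bound above. Now (F2) gives $\mathbb E_u[v]^2\le(\log d)^Cn/d$.

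Apply the claim to the integrand in (11), with the three vectors $v/[v]$, $u$, and the coordinate vector of $\ell$ if there is one. We may take $D=C\log d+[u]$, and each fixed moment of $D$ is polylogarithmic. Averaging over $u$ gives a network $F$ with
$$V(F)\le(\log d)^C\,\mathbb E_u\big([v]D^C\big)\le(\log d)^C\sqrt{n/d}.$$
It agrees with (11) at all synthetic inputs, and its $L^2$ distance from (11) is smaller than any power of $1/d$. Finally, the left side of (11) has $L^2$ norm at most $C\sqrt d\,n(\log d)\,d^{-K/2}=o(1/d)$. ∎

Let $\vartheta(t)=t/(t+\sqrt{1-t^2})$. This function is continuous on $[0,1]$, vanishes at $0$, and satisfies $p_l=\vartheta(\omega_l)$. The label of $z$ is thus $\sum_ly_l\vartheta(\omega_l)$.

**Part (a).** The entries $\omega_l$ that occur in $\hat L$ lie in a fixed finite set containing $0$. By Hermite interpolation, choose $Q$ so that $Q-\vartheta(t_0)$ vanishes to order $K$ at each point $t_0$ of this set. Lemma A.1, with $c_l=y_l$ and $\ell=1$, gives a network whose error at each synthetic example is at most $Cn(\log d)\Delta^K\le n^{-2}$.

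There are at most $Cn^2$ distinct vectors $p$. Distinct ones have $\langle\omega,\omega'\rangle\le1-2c$ for a constant $c>0$, because only finitely many inner products occur. By (10), the neuron
$$x\mapsto c^{-1}\big(\langle\bar z,\bar x\rangle/d-1+c\big)_+$$
equals $1$ at $z$ and $0$ at every other synthetic input that occurs in $\hat L$. Its norm is at most $C$. So all the errors can be corrected at a total cost of at most $C$.

**Part (b).** By the Stone–Weierstrass theorem, choose $Q$ divisible by $t^K$ with $|Q-\vartheta|\le\eta'$ on $[0,1]$. At $z_{ij}$, the parents contribute an error of at most $(\eta'+C\Delta)(|y_i|+|y_j|)$. The other terms contribute at most $Cn(\log d)\Delta^K$. Hence $\hat L\le C\eta'^2+o(1)$, where this last constant does not depend on $Q$. Take $\eta'$ small. ∎

### A.3 Proof of Theorem 4.3

**Part (a).** Let $V_0=(\log d)^{C_1}\sqrt{n/d}$ be the bound in Theorem 4.2(a). Every near-minimizer has $V(f)\le2V_0$ and $\hat L(f)\le2\gamma V_0$. With $C=2C_1+10$, both error terms in Theorem 4.1 tend to zero.

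**Part (b).** By Theorem 4.2(b), for each fixed $\eta>0$ we have $\inf J_\gamma\le\eta+o(1)$ w.h.p. Hence $\inf J_\gamma\to0$ in probability. Every near-minimizer therefore has $\hat L(f)=o(1)$ and $\gamma V(f)=o(1)$. Our choice of $k$ gives $(\log d)^4\sqrt{d/(nk)}\le\gamma$, so Theorem 4.1 applies. ∎

### A.4 Proof of Theorem 4.4

We first show that $g_\rho$ is a network with $V(g_\rho)\le V(g)$. Let $Z=\lambda X+(1-\lambda)X'$, so that
$$g_\rho(Z)=\mathbb E[\lambda g(X)+(1-\lambda)g(X')\mid\bar Z].$$
By rotation invariance, the pair consisting of $\lambda$ and the angle between $X$ and $Z$ is independent of $\bar Z$. Given this pair and $\bar Z$, the point $\bar X$ is uniform among the points at that angle from $\bar Z$.

Now fix a neuron $(v,b)$. Its average over the points at a given angle from $\bar z$ equals the average of $\sigma_{(v',b)}(z)$ over the vectors $v'$ of length $|v|$ at that angle from $v$. To see this, apply a reflection that exchanges the directions of $v$ and $z$. So $\mathbb E[\lambda g(X)|\bar Z]$ is a network of norm at most $V(g)\,\mathbb E\lambda$. The second parent is treated in the same way, and the two bounds add up to $V(g)$.

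Let $\hat{\mathbb E}$ be the average over $i,j,\lambda$ used in $\hat L$, and put $\xi=\tilde y-g_\rho(z)$. Define
$$\epsilon_1=\sup_w|\hat{\mathbb E}\,\xi\sigma_w|,\qquad\epsilon_2=\sup_{w,w'}|\hat{\mathbb E}\,\sigma_w\sigma_{w'}-\langle\sigma_w,\sigma_{w'}\rangle| .$$

The terms with $i=j$ contribute $O(d/n)$ in expectation. The mean over $i\ne j$ is an average, over matchings, of means of $n'$ i.i.d. terms (Hoeffding, 1963). By Jensen's inequality, we may give each term its own independent $\lambda$. For independent parents, $\mathbb E\,\xi\sigma_w=0$, and the products $\sigma_w\sigma_{w'}$ are uniformly subexponential by (F3). So (F4) and (F1) give
$$\mathbb E\epsilon_1\le C\sqrt{d/n},\qquad\mathbb E\epsilon_2\le C\sqrt{d\log d/n}. \tag{12}$$
For any network $f$, with $e=f-g_\rho$, we have
$$\hat L(f)-\hat L(g_\rho)=\hat{\mathbb E}e^2-2\hat{\mathbb E}\,\xi e,\qquad|\hat{\mathbb E}\,\xi e|\le\epsilon_1V(e),\qquad\big|\hat{\mathbb E}e^2-\|e\|^2\big|\le\epsilon_2V(e)^2. \tag{13}$$

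**Part (a).** W.h.p. $\epsilon_1\le\gamma/4$. The inequality $J_\gamma(f)\le J_\gamma(g_\rho)$ then gives
$$\hat{\mathbb E}e^2+\tfrac12\gamma V(f)\le\tfrac32\gamma V_* .$$
Hence $V(e)\le4V_*$, and $\|e\|^2\le\frac32\gamma V_*+16\epsilon_2V_*^2=o(1)$ w.h.p.

**Part (b).** Here $g_\rho=g$ and $\hat L(g)=0$. A near-minimizer has $V(f)\le2V_*$ and $\hat L(f)\le2\gamma V_*$. So $R(f)\le2\gamma V_*+9\epsilon_2V_*^2=o(1)$ w.h.p. ∎

### A.5 Proof of Theorem 5.1

The teacher is a centered, $\kappa^{-1}$-Lipschitz function of $\bar X$, so it satisfies the tail assumption. Also $V(g)\le4\sqrt r$. Since $r\le(n/d)^{1/3}$, the hypotheses of Theorem 4.4 hold in both ranges of $\gamma$. This proves (c).

Let $g^\circ$ be given by (1) with $X$ in place of $\bar X$. Then $g^\circ=g\,|X|/\sqrt d$, so $\|g\|=\|g^\circ\|=1$ and $\|g-g^\circ\|=o(1)$. In this subsection, $g_j^\circ$ denotes the component of total Hermite degree $j$. Only even $j\ge2$ occur. A one-dimensional integral gives
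$$g_2^\circ(x)=\sqrt{\frac{c_*}{2r}}\sum_{m\le r}(-1)^mx_m^2,\qquad\|g_2^\circ\|^2=c_*:=\frac1{\pi-2}\approx0.876 .$$

**Part (b).** Let $\dim U\le k$. Every Hermite monomial in $\mathcal A_U$ of total degree at least two has positive degree in the variables of $U$. So the projection of $g^\circ$ onto $\mathcal A_U$ has squared norm at most $\mathbb E|P_U\nabla g^\circ|^2$. Since $\mathbb E\nabla g^\circ\nabla g^{\circ\top}\preceq I_d/(\kappa^2r)$, we obtain
$$R_k^*\ge1-\frac k{\kappa^2r}-o(1). \tag{14}$$
For small $\gamma$, Theorem 4.3 applies with $k=o(r)$. This proves (b).

**Part (a).** Define $A,B,G$ as in Section A.1, now with $\lambda\sim\rho$. Then $G$ is independent of $\lambda$, and
$$\mathbb E[\lambda g^\circ(X)+(1-\lambda)g^\circ(X')\mid G]=\sum_j\nu_jg_j^\circ(G),\qquad\nu_j=\mathbb E\big[\lambda A^{j/2}+(1-\lambda)B^{j/2}\big].$$
The $\nu_j$ lie in $[0,1]$ and are nonincreasing in $j$. Moreover,
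$$\nu_2=\frac32-\frac12\,\mathbb E\frac1{\lambda^2+(1-\lambda)^2}\in\Big[\frac12,1\Big].$$

Put $q(x)=g_2^\circ(\bar x)$, so that $\|q-g_2^\circ\|=o(1)$. Conditioning on $\bar G$ is an $L^2$ contraction. It fixes $g$ and $q$, and it maps $\sum_j\nu_jg_j^\circ$ to $g_\rho$ up to an $L^2$ error of $o(1)$. Therefore
$$\|g-g_\rho\|^2\le c_*(1-\nu_2)^2+1-c_*+o(1),\qquad\|g_\rho-\nu_2q\|\le\nu_2\sqrt{1-c_*}+o(1). \tag{15}$$
The first bound is at most $0.344+o(1)$. For uniform $\lambda$ we have $\nu_2=\frac32-\frac\pi4$, and it is at most $0.196+o(1)$. Theorem 4.4(a) completes the proof. ∎

### A.6 Proof of Theorem 5.2

We use the following standard fact (Krylov & Röckner, 2005; Bogachev et al., 2015). Let $\Psi$ be locally Lipschitz, with a locally bounded Borel version of its gradient satisfying $\langle\theta,\nabla\Psi\rangle\ge c|\theta|^2-C$. Then $d\theta=-\nabla\Psi\,dt+\sqrt{2\tau}\,dB$ has a unique global solution. Its law converges in total variation to the probability measure with density proportional to $e^{-\Psi/\tau}$.

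This fact applies to $\Psi=\hat L(f_\theta)+\gamma|\theta|^2/2$ for each fixed dataset. Indeed, homogeneity gives
$$\langle\theta,\nabla\hat L\rangle=4\hat{\mathbb E}(f_\theta-\tilde y)f_\theta\ge-\hat{\mathbb E}\tilde y^2 .$$

All limits in $N,\Lambda,\tau$ below are taken at fixed $d$ and hold for almost every dataset. The parameters can thus be chosen to make the resulting errors and failure probabilities at most $1/d$.

**Late phase.** As $N\to\infty$, $\min\Psi\to\inf J_\gamma$. To see this, sample $N$ neurons from a minimizer and balance the two layers. Also $\inf J_\gamma>0$ almost surely, since $\hat L(0)>0$ and $|f|\le\sqrt{d+1}\,V(f)$.

As $\tau\to0$, the limiting measure concentrates where $\Psi$ is close to its minimum. Since $J_\gamma(f_\theta)\le\Psi(\theta)$, it concentrates on near-minimizers. Theorem 5.1(b) and (c) now give both statements about $t\to\infty$.

**Early phase.** Put $\alpha=\Lambda a$, $W=w/\Lambda$ and $s=\Lambda^2t$, so that $f_\theta=\sum_m\alpha_m\sigma_{W_m}$. Equation (2) becomes
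$$d\alpha=-\nabla_\alpha\hat L\,ds-\gamma\Lambda^{-2}\alpha\,ds+\sqrt{2\tau}\,dB_s,$$
$$dW=-\Lambda^{-4}\nabla_W\hat L\,ds-\gamma\Lambda^{-2}W\,ds+\Lambda^{-2}\sqrt{2\tau}\,dB'_s .$$
Here $\nabla_W\hat L$ is locally bounded, and $\nabla_\alpha\hat L$ is locally Lipschitz in $(\alpha,W)$. Let $\Lambda\to\infty$ and $\tau\to0$. By localization and Gronwall's inequality, the process converges in probability, uniformly on bounded intervals of $s$, to the flow
$$W_m=(u_m,0),\qquad\dot\alpha=-\nabla_\alpha\hat L,\qquad\alpha_0=0 .$$
The risk is continuous in $(\alpha,W)$. It therefore suffices to bound the risk of this flow at $s_1=d^2\log d/N$ by a constant below $0.6$.

The loss is convex in $\alpha$ and decreases along the flow. Hence, for every $\alpha^\circ$,
$$|\alpha_s-\alpha^\circ|^2+2s\big(\hat L(\alpha_s)-\hat L(\alpha^\circ)\big)\le|\alpha^\circ|^2. \tag{16}$$

Write $f^\circ=\nu_2q=\bar x^\top D\bar x$, where $D$ is traceless with Frobenius norm at most $1$. Let $u$ be uniform on $\mathbb S^{d-1}$, with first coordinate $u^{(1)}$. Weighting the law of $u$ by $|u^{(1)}|$ gives that coordinate second moment $2/(d+1)$, and each other coordinate second moment $1/(d+1)$. By rotation,
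$$\mathbb E_u\big[\langle u,\bar x\rangle_+\,u^\top Du\big]=\frac{\sqrt d\;\mathbb E|u^{(1)}|}{2d(d+1)}\ \bar x^\top D\bar x .$$
We have $\sqrt d\,\mathbb E|u^{(1)}|\ge c$ and $\mathbb E(u^\top Du)^2\le2/d^2$. So $f^\circ=\mathbb E_u[\zeta(u)\sigma_{(u,0)}]$ for a function $\zeta$ with $\mathbb E\zeta^2\le Cd^2$. In particular, $V(f^\circ)\le Cd$.

Take $\alpha_m^\circ=\zeta(u_m)/N$. For large $N$, the law of large numbers gives $|\alpha^\circ|^2\le Cd^2/N$ and $\hat L(\alpha^\circ)=\hat L(f^\circ)+o(1)$ w.h.p. Markov's inequality gives $\hat L(f^\circ)\le\log d$ w.h.p. By (16), the network $f$ at time $s_1$ satisfies
$$\hat L(f)\le\hat L(f^\circ)+o(1),\qquad V(f)\le\sqrt N\,|\alpha_{s_1}|\le Cd\log d .$$

Since $n\ge d^6$, (12) and (13) give $\|f-g_\rho\|^2\le\|f^\circ-g_\rho\|^2+o(1)$. By (15),
$$\sqrt{R(f)}\le\nu_2\sqrt{1-c_*}+\sqrt{c_*(1-\nu_2)^2+1-c_*}+o(1).$$
The main term is convex in $\nu_2\in[\frac12,1]$ and is below $0.763$ at both endpoints. Hence $R(f)\le0.583+o(1)$. ∎

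### A.7 Proofs of Propositions 6.1 and 6.2

**Proposition 6.1.** Give each sampled triple the weight
$$\xi=\frac{n\,\mathbf 1\{i\ne j,\ \lambda\in I\}}{(n-1)\rho(I)}\,\psi_\lambda(x_i,x_j),\qquad|\xi|\le C(\log d)^2 .$$
Given the data, the sample mean of $\xi\sigma_w(z_{ij})$ has expectation $S(\sigma_w)$. By (F4), its expected deviation, uniformly in $w$, is at most $C(\log d)^2\sqrt{d/(nT)}$. For $T\ge k$, (8) therefore holds w.h.p. for the sampled statistic, up to a constant factor.

By Chebyshev's inequality, the sample means of $\xi\tilde y$ and $\xi^2$ are still $o(1)$ and $O(1)$ w.h.p. So (9) holds with the sampled loss, and Theorem 4.1 follows. The network of Theorem 4.2(a) has zero sampled loss, so the proof of Theorem 4.3(a) is unchanged. ∎

**Proposition 6.2.** For the lower bound, apply Theorem 4.1 and (14) with $k=\lfloor\kappa^2r/4\rfloor$.

For the upper bound, we combine three kinds of networks. Let $x_{l,m}$ denote the $m$th coordinate of $x_l$.

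- Let $F_0$ be the network in the proof of Theorem 4.2(a), before its final correction. It fits all synthetic labels to within $n^{-2}$.
- Let $\tilde q$ be the network obtained by applying the claim in Lemma A.1 to each square in $q$. It equals $q$ at all synthetic inputs, and it has $\|\tilde q-q\|=o(1)$ and $V(\tilde q)\le\sqrt r(\log d)^C$.
- Choose $Q$ so that $Q-t_0$ vanishes to order $K$ at each possible value $t_0$ of $\omega_l$. For $m\le r$, let $F_m$ be given by Lemma A.1 with $c_l=x_{l,m}$ and with $\ell$ the $m$th coordinate of $\bar x$. At the synthetic inputs that occur in $\hat L$, it equals $\bar z_m\big(z_m/|p|+O(n^{-2})\big)$.

Now put
$$f=F_0+\tilde q-\sqrt{\frac{c_*}{2r}}\sum_{m\le r}(-1)^mF_m .$$
Then $V(f)\le(\log d)^C\sqrt{nr/d}$. The error of $f$ at a synthetic example is
$$q(z)\Big(1-\frac{|z|}{\sqrt d\,|p|}\Big)+o(1).$$
Since $\hat{\mathbb E}q^2$ has bounded mean, (10) gives $\hat L(f)=o(1)$ w.h.p. Finally, $\|F_m\|\le1/d$ for $0\le m\le r$, so $\|f-q\|=o(1)$. Therefore $R(f)=1-c_*+o(1)<\frac18$. ∎
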